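\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\setlist[enumerate,1]{label={\upshape (\alph*)}}
\usepackage[margin=1.2in]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Zsf}{\mathsf Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Savings in Quasi-Polynomial Time]
{Concave Savings Problems with One Asset: \\
From Local Simulation to Global Near-Optimality in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    A large dynamic program can be attacked one state at a time, by simulating
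    forward from the state at which a decision is needed. In general this takes
    time exponential in the horizon. Is the same true of the optimal savings
    problem? We study programs with a single bounded asset, bounded rewards,
    increasing, concave and Lipschitz utility and technology, and an arbitrary
    exogenous Markov state that can be simulated from any point. We give a
    randomized algorithm that computes the value of a given state with expected
    error $\epsilon$, and whose decisions form a policy that is
    $\epsilon$-optimal from every state. Each decision takes
    $\exp(O(\log^6 n))$ simulator calls and operations, where $n$ is
    proportional to the product of the effective horizon, $1/\epsilon$, and a
    bound on the rewards and Lipschitz constants. This count does not depend on
    the exogenous state space. The main step is an inequality that bounds the
    global optimality gap of a plan by the gain from two-point perturbations,
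    up to a squared logarithm and a small additive term. We apply the result to
    savings with a borrowing constraint and wealth bounded above and away from
    zero, and to multiple stopping with any number of exercise rights.
\end{abstract}

\maketitle

\section{Introduction}

Many dynamic programs in economics and operations research describe the
management of one stock. A household chooses how much wealth to carry forward, a
planner chooses capital, and the holder of a swing contract chooses how many
exercise rights to keep. In each case the controlled state is a single number.
What makes modern versions of these models large is the uncontrolled state,
which collects the prices, incomes, forecasts and histories on which decisions
are conditioned.

When this state has many dimensions, the Bellman equation cannot be solved on a
grid, and researchers turn to methods based on simulated paths (see, e.g.,
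\citealp{maliar}). \citet{syy} provide a justification for starting all such
paths at the same point. They prove that, under irreducibility conditions, a
policy that is optimal at one state is optimal at all states. They test this
principle on a savings problem in which wealth obeys
\begin{equation}\label{eq:wealth}
    w_{t+1} = \eta_{t+1}(w_t - c_t) + y_{t+1},
\end{equation}
where $c_t$ is consumption, $\eta_t$ is the gross return and $y_t$ is income.

Their theorem begins with an exact maximizer at the chosen state. It does not
say how much work is needed to find one, or to come close. For general dynamic
programs the answer is discouraging. \citet{kmn} show that a near-optimal action
at one state can be computed at a cost independent of the state space, but this
cost is exponential in the effective horizon, and they show that exponential
dependence is unavoidable without further structure.

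This leads to the question that we study. Suppose that returns and income in
\eqref{eq:wealth} are driven by an arbitrary Markov process, known only through
a simulator. Can the savings problem be solved from one state, accurately and
over a long horizon, at a cost that is subexponential and independent of the
dimension of that process?

We show that it can. Our model has one asset, confined to $[0,1]$, and utility
and technology that are increasing, concave and Lipschitz. Let $\Lambda$ bound
the rewards and the Lipschitz constants, let $\beta$ be the discount factor, let
$\epsilon$ be the required accuracy, and set
$n = 3\Lambda/((1-\beta)\epsilon)$. We give an algorithm that uses
\begin{equation*}
    \exp\big(O(\log^6 n)\big)
\end{equation*}
simulator calls and operations to find the value and an action at a given state.
Running it at each state that is visited yields a stationary randomized policy
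that is $\epsilon$-optimal from every initial condition. We need no
irreducibility, transition densities, basis functions or strong concavity, and
the primitives can depend on the exogenous state in any measurable way. The
result extends to borrowing constraints and CRRA utility when wealth is bounded
above and away from zero.

The proof rests on a passage from local to global optimality in the space of
plans. We perturb a given plan by allowing the asset to occupy one of two
positions at each date: the planned one, and another at a prescribed distance.
The controller chooses the probabilities of moving between them. For a suitable
random choice of the distances, the best such perturbation recovers a fraction
of order $1/\log^2 n$ of the entire optimality gap, up to a small additive term.
Moreover, it can be found with $O(\log^2 n)$ nested conditional expectations.
The depth of nesting needed to solve the savings problem is therefore a power of
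$\log n$, whereas backward induction uses one level per period.

Our bound is quasi-polynomial, not polynomial. Its constants are large, and we
do not propose the algorithm for practical use in its present form.

Several papers give guarantees that are free of the dimension. The random grid
method of \citet{rust} needs well-behaved transition densities, an assumption
that \citet{bray} shows to be very restrictive in high dimensions. Scenario
trees and dynamic stochastic approximation apply to convex problems, at a cost
exponential in the number of stages \citep{sn, lz}. For finite action sets,
\citet{bjkk} obtain a cost polynomial in $1/\epsilon$, with a degree that grows
as $\beta \to 1$. For stopping over $T$ periods, \citet{gc} obtain
$\exp(O(\epsilon^{-2}))\, T^{O(1/\epsilon)}$. \citet{ccg} and \citet{zj} run
first order methods on a scenario tree and evaluate only the entries that they
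need. Without strong concavity, the resulting cost is exponential in a power of
the inverse accuracy. When the horizon and $1/\epsilon$ grow together, all of
these simulation bounds are exponential in a power of $n$. Fully polynomial
schemes are available for one-dimensional convex programs with independent
shocks \citep{halman}, where there is no exogenous state to track. We know of no
earlier subexponential bound for the class treated here.

Some of our tools are borrowed. The sampled tree is that of \citet{kmn}.
Evaluating an iteration lazily on this tree follows \citet{ccg} and \citet{zj},
and the underlying principle appears in \citet{pr}. Splitting a displacement
into level sets is standard in discrete convex analysis \citep{murota, ks}.
Our contribution at this step is to soften the level sets and implement them by
lotteries, which makes the loss logarithmic. The two-point problems are solved
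by smoothing and Newton steps. This draws on the link between Newton's method
and policy iteration \citep{pb}, on path following \citep{nn}, and on a variant
of the self-concordance condition of \citet{bach}.

Section~\ref{s:sp} describes the model and states the main theorem.
Section~\ref{s:lg} proves the inequality linking local and global optimality.
Section~\ref{s:comp} builds the algorithm and completes the proof.
Section~\ref{s:app} gives applications and Section~\ref{s:ext} lists open
problems.

\section{Savings Programs}\label{s:sp}

In this section we define the programs of interest, state our main result, and
reduce it to a problem on a finite tree.

\subsection{Preliminaries}

Let $\Zsf$ be a measurable space and let $Q$ be a transition kernel on $\Zsf$.
A \emph{simulator} takes any $z \in \Zsf$ and returns an independent draw from
$Q(z, \cdot)$. The \emph{cost} of an algorithm is the total number of simulator
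calls, evaluations of the primitives, and elementary operations. The latter are
real arithmetic, comparisons, exponentials and logarithms, memory accesses and
uniform draws from finite sets. Points of $\Zsf$ are only stored and passed to
the simulator and the primitives.

Logarithms are natural, $\|\cdot\|$ is the supremum norm, and ``increasing''
means nondecreasing. Unless we say otherwise, a \emph{polynomial} bound has
absolute degree and coefficients.

\subsection{The Model}

The state is $(s,z) \in [0,1] \times \Zsf$, where $s$ is the asset. The action
is next period's asset $s' \in [0,1]$, and the next exogenous state is drawn
from $Q(z,\cdot)$. Rewards are discounted by $\beta \in (0,1)$ and have the form
\begin{equation}\label{eq:r}
    r(s,s',z) = u\big(f(s,z) - s', z\big) + g(s,z) + h(s',z).
\end{equation}
Here $f(s,z)$ is available wealth, $u$ is utility from consumption, and $g$ and
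$h$ are payoffs from holding the asset. We call this a \emph{savings program
with constant} $\Lambda \geq 1$ if
\begin{enumerate}
    \item $u$, $f$, $g$ and $h$ are measurable maps from $\RR \times \Zsf$ to
        $\RR$, each concave and $\Lambda$-Lipschitz in its first argument,
    \item $u$ and $f$ are increasing in their first argument, and
    \item $|r| \leq \Lambda$ on $[0,1]^2 \times \Zsf$.
\end{enumerate}

Because $z$ can record the date and the whole history, shocks need not be
stationary or Markov. Discount factors $\beta(z) \in [0,\beta]$ are also
covered: append the running product of the ratios $\beta(z_t)/\beta$ to $z$ and
multiply $u$, $g$ and $h$ by it. If $f$ is affine in $s$, then monotonicity of
$u$ is no restriction, since a linear term can be added to $u$ and removed
through $g$ and $h$, at the price of a polynomial increase in $\Lambda$.

Set $H = 1/(1-\beta)$. Let $v_\sigma$ be the lifetime value of a policy
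$\sigma$, let $v^*$ be the value function, and let
\begin{equation*}
    W(s,s',z) = r(s,s',z) + \beta \int v^*(s',z')\, Q(z, dz').
\end{equation*}
The following facts are standard.

\begin{proposition}\label{p:facts}
    For a savings program with constant $\Lambda$,
    \begin{enumerate}
        \item $v^*(s,z) = \max_{s' \in [0,1]} W(s,s',z)$ and
            $|v^*| \leq \Lambda H$,
        \item $v^*$ is concave and $2\Lambda^2$-Lipschitz in $s$, and
        \item if the action $\hat s$ of a stationary randomized policy $\sigma$
            obeys $\EE\, W(s,\hat s,z) \geq v^*(s,z) - \delta$ at every state,
            then $v_\sigma \geq v^* - H\delta$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    The reward is jointly concave in $(s,s')$ and $2\Lambda^2$-Lipschitz in each
    of these variables. Hence the Bellman operator is a $\beta$-contraction on
    the bounded measurable functions with the properties in (b). (The maximum
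    equals a supremum over rational actions, so measurability is preserved.) The
    usual verification argument identifies its fixed point with $v^*$. Part (c)
    follows by iterating the assumed inequality along the process generated by
    $\sigma$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
    There are an absolute constant $C$ and a randomized algorithm with the
    following property. Given a savings program with constant $\Lambda$, a state
    $(s,z)$ and $\epsilon \in (0,1)$, the algorithm returns a number $\hat v$
    and an action $\hat s \in [0,1]$ at cost at most $\exp(C \log^6 n)$, where
    $n = 3\Lambda H/\epsilon$. Moreover,
    \begin{enumerate}
        \item $\EE\, |\hat v - v^*(s,z)| \leq \epsilon$,
        \item $\EE\, W(s,\hat s,z) \geq v^*(s,z) - \epsilon/H$, and
        \item the stationary randomized policy $\sigma$ that runs the algorithm
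            afresh in each period satisfies $v_\sigma \geq v^* - \epsilon$ at
            every state.
    \end{enumerate}
\end{theorem}

For example, if $\Lambda$ and $1/\epsilon$ are at most fixed powers of $H$, then
the cost of a decision is quasi-polynomial in the effective horizon, whatever
the exogenous process. The proof is completed in Section~\ref{ss:proof}.

\subsection{Scenario Trees}\label{ss:tree}

Fix the initial state $(s_0,z_0)$ and integers $T, N \geq 2$. Consider the tree
with root $o$ and depths $0, \ldots, T-1$ in which every node other than a leaf
has $N$ children. A node $\nu$ has depth $|\nu|$ and parent $\nu^-$, where $o^-$
is a fictitious parent of the root. Set $z_o = z_0$, and attach to the children
of $\nu$ independent draws from $Q(z_\nu,\cdot)$. The tree is exponentially
large, but the algorithm will inspect only a small part of it.

For $s, s' \in \RR$, define
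\begin{equation*}
    r_\nu(s,s') = \beta^{|\nu|}\, r(s,s',z_\nu)
        - 4\Lambda^2 \operatorname{dist}(s',[0,1]),
\end{equation*}
except that at the root we replace $s$ by $s_0$ on the right-hand side. With
$M = 5\Lambda^2$, we can write
\begin{equation}\label{eq:rnu}
    r_\nu(s,s') = u_\nu\big(f_\nu(s) - s'\big) + g_\nu(s) + h_\nu(s'),
\end{equation}
where all four functions are concave and $M$-Lipschitz, $u_\nu$ and $f_\nu$ are
increasing, and $f_o$ and $g_o$ are constant.

A \emph{plan} is a real function $x$ on the nodes, with the convention
$x(o^-) = 0$. It is \emph{feasible} if it takes values in $[0,1]$. Its value is
\begin{equation*}
    J(x) = \sum_\nu N^{-|\nu|}\, r_\nu\big(x(\nu^-), x(\nu)\big),
\end{equation*}
which is the total reward averaged over all paths from the root to a leaf. The
weights $N^{-|\nu|}$ sum to $T$, so $|J(x)| \leq MT$ when $x$ is feasible. Let
$J^*$ be the maximum of $J$ over feasible plans.

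\begin{lemma}\label{l:basic}
    Each $r_\nu$ is concave and has increasing differences. Projecting a plan
    onto $[0,1]$, node by node, does not lower $J$.
\end{lemma}

\begin{proof}
    Concavity follows from \eqref{eq:rnu}. If $s_1 < s_2$, then
    $f_\nu(s_1) \leq f_\nu(s_2)$, so
    $u_\nu(f_\nu(s_2)-s') - u_\nu(f_\nu(s_1)-s')$ is increasing in $s'$ by
    concavity of $u_\nu$. This gives increasing differences. Along a path,
    $x(\nu)$ enters at most two of the unpenalized rewards, and each is
    $2\Lambda^2$-Lipschitz in it. Any loss from projection is therefore covered
    by the removal of the penalty.
\end{proof}

Let $\hat W(s')$ be the maximum of $J$ over feasible plans with $x(o) = s'$.

\begin{lemma}\label{l:tree}
    For $\delta \in (0,1)$, we can choose $T$ and $N$ polynomial in
    $\Lambda H/\delta$ so that
    $\EE \sup_{s' \in [0,1]} |\hat W(s') - W(s_0,s',z_0)| \leq \delta$.
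\end{lemma}

\begin{proof}
    For $s \in [0,1]$, let $c_\nu(s) = \int v^*(s,z')\, Q(z_\nu,dz')$. Set
    $\hat c_\nu = 0$ at leaves and, elsewhere, let $\hat c_\nu(s)$ be the
    average over children $\mu$ of
    $\max_{s' \in [0,1]} \{r(s,s',z_\mu) + \beta \hat c_\mu(s')\}$. Backward
    induction gives $\hat W(s') = r(s_0,s',z_0) + \beta \hat c_o(s')$. It
    suffices to bound $e_0$, where $e_t = \EE \|\hat c_\nu - c_\nu\|$ for a node
    of depth $t$.

    For fixed $s$, the average of $v^*(s,z_\mu)$ over the children of $\nu$
    differs from $c_\nu(s)$ by at most $\Lambda H/\sqrt N$ in expected absolute
    value. Using a grid of spacing $1/j$ and Proposition~\ref{p:facts}(b), the
    expected supremum of this difference is at most
    $\alpha = (j+1)\Lambda H/\sqrt N + 4\Lambda^2/j$. The Bellman equation now
    gives $e_t \leq \beta e_{t+1} + \alpha$. Since $e_{T-1} \leq \Lambda H$, we
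    obtain $e_0 \leq \beta^{T-1}\Lambda H + H\alpha$. This is at most $\delta$
    for suitable polynomial $T$, $j$ and $N$.
\end{proof}

For a function $\psi$ on the nodes, let $(P\psi)(\nu)$ be its average over the
children of $\nu$, with $P\psi = 0$ at leaves. Telescoping over depths gives
\begin{equation}\label{eq:tel}
    \sum_\nu N^{-|\nu|} \big(\psi(\nu) - (P\psi)(\nu)\big) = \psi(o).
\end{equation}

\section{From Local to Global Optimality}\label{s:lg}

Throughout this section the tree and a feasible plan $x$ are fixed. We show that
if $x$ is far from optimal, then a perturbation of a very simple kind improves
it substantially.

\subsection{Preliminary Results}\label{ss:two}

Let \emph{widths} $\lambda(\nu) \in \RR$ be given for all nodes and for $o^-$,
and set
\begin{equation*}
    \rho_\nu(i,q) =
    r_\nu\big(x(\nu^-) + i\lambda(\nu^-),\; x(\nu) + q\lambda(\nu)\big)
    - r_\nu\big(x(\nu^-), x(\nu)\big).
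\end{equation*}
The associated \emph{two-point program} has controlled state $i \in \{0,1\}$. At
node $\nu$ the controller chooses $q \in [0,1]$, receives $\rho_\nu(i,q)$, and
moves to state $1$ with probability $q$ and to state $0$ otherwise. Its Bellman
equation is
\begin{equation}\label{eq:two}
    V_\nu(i) = \max_{q \in [0,1]} \big\{ \rho_\nu(i,q) + C_\nu(q) \big\},
\end{equation}
where $C_\nu(q)$ is the average of $(1-q)V_\mu(0) + qV_\mu(1)$ over the children
$\mu$ of $\nu$, and $C_\nu = 0$ at leaves. Since $\rho_o$ does not depend on
$i$, we have $V_o(0) = V_o(1)$. We call this number the \emph{gain} and denote
it by $G(x,\lambda)$.

\begin{lemma}\label{l:two}
    The gain has the following properties.
    \begin{enumerate}
        \item Let $p$ assign a number in $[0,1]$ to each node and to $o^-$. For
            each $\nu$, let $I_\nu \in \{0,1\}$ and $Y_\nu \in [0,1]$ be random
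            variables with means $p(\nu^-)$ and $p(\nu)$. Then
            \begin{equation*}
                G(x,\lambda) \geq
                \sum_\nu N^{-|\nu|}\, \EE\, \rho_\nu(I_\nu,Y_\nu).
            \end{equation*}
        \item Let $q_\nu(i)$ attain the maximum in \eqref{eq:two} to within
            $\delta$, for all $\nu$ and $i$. Define $p(o^-) = 0$ and
            \begin{equation}\label{eq:p}
                p(\nu) = (1-p(\nu^-))\, q_\nu(0) + p(\nu^-)\, q_\nu(1).
            \end{equation}
            Then $J(x + p\lambda) \geq J(x) + G(x,\lambda) - T\delta$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    For (a), set $\psi(\nu) = \EE\, V_\nu(I_\nu)$. As $C_\nu$ is affine,
    $\EE\, C_\nu(Y_\nu) = C_\nu(p(\nu)) = (P\psi)(\nu)$. Hence \eqref{eq:two}
    gives $\psi(\nu) - (P\psi)(\nu) \geq \EE\, \rho_\nu(I_\nu,Y_\nu)$, and we
    apply \eqref{eq:tel}.

    For (b), let $I_\nu$ have mean $p(\nu^-)$ and take $Y_\nu = q_\nu(I_\nu)$.
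    With the same $\psi$,
    \begin{equation*}
        \psi(\nu) - (P\psi)(\nu)
        \leq \EE\, \rho_\nu(I_\nu,Y_\nu) + \delta
        \leq \rho_\nu\big(p(\nu^-),p(\nu)\big) + \delta,
    \end{equation*}
    where the second step is Jensen's inequality. Now use \eqref{eq:tel} again.
\end{proof}

Part (b) turns a solution of the two-point program into an ordinary plan. The
lotteries are important because they allow this plan to move away from $x$
gradually, over many periods. A sudden move of the same size can be far more
costly.

\subsection{Levels and Thresholds}\label{ss:levels}

We now choose the widths. Fix $\zeta \in (0,1/10]$ and put $K = \log(1/\zeta)$.
The \emph{levels} are the numbers $M(1+\zeta)^{-j}$ for $j = 0,\ldots,m-1$,
where $m$ is the least integer for which the smallest level $\ell_{\min}$ is at
most $\zeta$. Since $\zeta/2 \leq \log(1+\zeta) \leq \zeta$,
\begin{equation}\label{eq:m}
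    1 \leq K \leq \log(M/\zeta) \leq m\zeta \leq 3\log(M/\zeta).
\end{equation}

Let $\xi$ be a random threshold with the logistic distribution function
\begin{equation*}
    \chi(t) = \frac{1}{1 + e^{K(2-t)}}.
\end{equation*}
We will use two properties of this distribution. First,
$\PP\{\xi < 1\} \leq \zeta$. Second, $\log \chi$ and $\log(1-\chi)$ are both
$K$-Lipschitz. The next lemma shows that an average of soft steps reproduces a
linear function. For $a \geq 0$, set
\begin{equation*}
    S(a) = \frac1m \sum_\ell \frac{\ell}{K}\, \chi(a/\ell),
\end{equation*}
where the sum runs over all levels.

\begin{lemma}\label{l:avg}
    There is a constant $\theta \geq 1/(15\log^2(M/\zeta))$ such that
    $|S(a) - \theta a| \leq 3M\zeta$ for all $a \in [0,M]$.
\end{lemma}

\begin{proof}
    Let $y \in [0,M]$. The intervals $[\ell,(1+\zeta)\ell)$ with $\ell < y$ are
    disjoint, cover $[\ell_{\min},y)$, and lie in $[0,(1+\zeta)y]$. Their total
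    length $\zeta \sum_{\ell < y} \ell$ is therefore within $M\zeta$ of $y$. Now
    \begin{equation*}
        m\zeta K\, S(a) = \EE \Big[ \zeta \sum_\ell \ell\, \1\{\ell\xi < a\} \Big].
    \end{equation*}
    On $\{\xi \geq 1\}$, the term in brackets is within $M\zeta$ of $a/\xi$. On
    $\{\xi < 1\}$, it is at most $2M$. Thus $m\zeta K\, S(a)$ is within
    $3M\zeta$ of $\theta_0 a$, where $\theta_0 = \EE[\1\{\xi \geq 1\}/\xi]$. As
    $\PP\{1 \leq \xi \leq 2\} \geq 1/2 - \zeta$, we have $\theta_0 \geq 1/5$.
    Take $\theta = \theta_0/(m\zeta K)$ and apply \eqref{eq:m}.
\end{proof}

A perturbation of the asset is stretched or compressed by the technology, and
the widths must keep pace with it. Fix a sign $\kappa \in \{1,-1\}$ and, for
$t \geq 0$, let
\begin{equation*}
    \phi_\nu(t) = \kappa \big[ f_\nu(x(\nu^-) + \kappa t) - f_\nu(x(\nu^-)) \big].
\end{equation*}
This function is increasing and $M$-Lipschitz, with $\phi_\nu(0) = 0$. It is
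concave if $\kappa = 1$ and convex if $\kappa = -1$. We \emph{match} level
$\ell$ to level $\ell'$ at $\nu$ when
\begin{align}
    \phi_\nu(\ell) \leq \ell' &< \phi_\nu((1+\zeta)\ell)
        && \text{if } \kappa = 1, \label{eq:up} \\
    \ell' \leq \phi_\nu(\ell) &< (1+\zeta)\ell'
        && \text{if } \kappa = -1. \label{eq:down}
\end{align}
This relation is one-to-one. In \eqref{eq:up}, the intervals belonging to
different $\ell$ are disjoint, and each contains at most one level because
$\phi_\nu((1+\zeta)\ell) \leq (1+\zeta)\phi_\nu(\ell)$. In \eqref{eq:down}, the
intervals belonging to different $\ell'$ are disjoint, and each contains
$\phi_\nu(\ell)$ for at most one $\ell$ because
$\phi_\nu((1+\zeta)\ell) \geq (1+\zeta)\phi_\nu(\ell)$. Pairing the unmatched
levels in increasing order extends the relation to a permutation $\pi_\nu$ of
the levels.

\begin{lemma}\label{l:match}
    Let $a \in [0,1]$, let $\ell$ be a level and let $\ell' = \pi_\nu(\ell)$.
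    Put $I = \1\{\ell\xi < a\}$ and $I' = \1\{\ell'\xi < \phi_\nu(a)\}$. Then
    \begin{equation*}
        D = \max\big\{0,\; \kappa \big[ I'\ell'/K - \phi_\nu(I\ell/K) \big] \big\}
    \end{equation*}
    satisfies $\EE D \leq 2M^2\zeta$.
\end{lemma}

\begin{proof}
    Write $\phi = \phi_\nu$. Since $D \leq M^2$ always and
    $\PP\{\xi<1\} \leq \zeta$, it is enough to show that $D \leq M\zeta$ when
    $\xi \geq 1$.

    Let $\kappa = 1$. If $I' = 0$, then $D = 0$. If $I' = 1$, then
    $\ell' < \phi(a) \leq \phi(M)$. In the case $\ell' < \phi(\ell_{\min})$ we
    get $D \leq \ell' \leq M\zeta$. Otherwise some level is matched to $\ell'$,
    so \eqref{eq:up} holds for our pair. Concavity gives
    $\phi(a) > \xi\ell' \geq \xi\phi(\ell) \geq \phi(\xi\ell)$, and so $I = 1$.
    It also gives
    \begin{equation*}
        \phi(\ell/K) \geq \frac{\phi((1+\zeta)\ell)}{(1+\zeta)K}
        > \frac{\ell'}{(1+\zeta)K}.
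    \end{equation*}
    Hence $D \leq \zeta\ell' \leq M\zeta$.

    Let $\kappa = -1$. If $I = 0$, then $D = 0$. If $I = 1$, then $\ell < a$ and
    $\phi(\ell) \leq M$. In the case $\phi(\ell) < \ell_{\min}$ we get
    $D \leq \zeta$. Otherwise $\ell$ is matched, so \eqref{eq:down} holds.
    Convexity gives $\phi(a) \geq (a/\ell)\phi(\ell) > \xi\ell'$, and so
    $I' = 1$. It also gives $\phi(\ell/K) \leq \phi(\ell)/K < (1+\zeta)\ell'/K$.
    Again $D \leq M\zeta$.
\end{proof}

\subsection{The Optimality Gap}\label{ss:gap}

Given a sign $\kappa$ and an initial level $\ell_0$, define levels and widths
recursively by
\begin{equation}\label{eq:widths}
    \ell(o^-) = \ell_0, \qquad
    \ell(\nu) = \pi_\nu\big(\ell(\nu^-)\big), \qquad
    \lambda = \kappa\, \ell / K.
\end{equation}
The width at $\nu$ depends only on the data and the plan along the path from the
root to $\nu$. Let $\bar G(x)$ be the average of $G(x,\lambda)$ over the $2m$
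choices of $(\kappa,\ell_0)$.

\begin{theorem}\label{t:gap}
    For every feasible plan $x$ and every $\zeta \in (0,1/10]$,
    \begin{equation*}
        J^* - J(x) \leq 30 \log^2(M/\zeta)\, \big( \bar G(x) + 18 M^3 T \zeta \big).
    \end{equation*}
\end{theorem}

Thus a plan that is nearly optimal against two-point perturbations is nearly
optimal against all plans. The additive term can be made polynomially small
while the factor in front remains a squared logarithm.

We first prove a version of the inequality at a single node. Fix $\kappa$ and
$\nu$ and, for $t, t' \geq 0$, set
\begin{equation*}
    R_\nu(t,t') = r_\nu\big(x(\nu^-) + \kappa t,\; x(\nu) + \kappa t'\big)
        - r_\nu\big(x(\nu^-), x(\nu)\big).
\end{equation*}

\begin{lemma}\label{l:node}
    Let $a, b \in [0,1]$. For each level $\ell$, writing
    $\ell' = \pi_\nu(\ell)$, there are random variables $I_\ell \in \{0,1\}$ and
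    $Y_\ell \in [0,1]$ with means $\chi(a/\ell)$ and $\chi(b/\ell')$ such that
    \begin{equation*}
        \frac1m \sum_\ell \EE\, R_\nu\big(I_\ell\, \ell/K,\; Y_\ell\, \ell'/K\big)
        \geq \theta R_\nu(a,b) - 18M^3\zeta .
    \end{equation*}
\end{lemma}

\begin{proof}
    Write $\phi = \phi_\nu$ and $c_0 = f_\nu(x(\nu^-)) - x(\nu)$. By
    \eqref{eq:rnu},
    \begin{equation*}
        R_\nu(t,t') = \bar u\big(\phi(t) - t'\big) + \bar g(t) + \bar h(t'),
    \end{equation*}
    where $\bar u(t) = u_\nu(c_0 + \kappa t) - u_\nu(c_0)$, and $\bar g$ and
    $\bar h$ are the analogous increments of $g_\nu$ at $x(\nu^-)$ and $h_\nu$
    at $x(\nu)$. These three functions are concave and $M$-Lipschitz, and they
    vanish at zero. In addition, $\kappa \bar u$ is increasing.

    Put $c = \phi(a) - b$ and consider the secant slopes
    $\alpha_u = \bar u(c)/c$, $\alpha_g = \bar g(a)/a$ and
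    $\alpha_h = \bar h(b)/b$, with $0/0 = 0$. Each has absolute value at most
    $M$. By concavity, $\bar u(t) \geq \alpha_u t$ for $t$ between $0$ and $c$.
    The corresponding bounds hold for $\bar g$ on $[0,a]$ and $\bar h$ on
    $[0,b]$.

    Fix $\ell$ and take $I$, $I'$ and $D$ from Lemma~\ref{l:match}. Let
    $y = \EE I' = \chi(\phi(a)/\ell')$ and $p = \chi(b/\ell')$. Set
    $I_\ell = I$ and $Y_\ell = Y$, where
    \begin{equation*}
        Y = I'\, \frac{p}{y} \quad \text{if } c \geq 0,
        \qquad
        Y = 1 - (1-I')\, \frac{1-p}{1-y} \quad \text{if } c < 0.
    \end{equation*}
    In both cases $Y \in [0,1]$ and $\EE Y = p$. If $c \geq 0$, the Lipschitz
    property of $\log\chi$ yields
    \begin{equation*}
        0 \leq I' - Y \leq 1 - p/y \leq \log(y/p) \leq Kc/\ell'.
    \end{equation*}
    If $c < 0$, the same argument with $\log(1-\chi)$ yields
    $0 \leq Y - I' \leq K|c|/\ell'$. So $(I'-Y)\ell'/K$ always lies between $0$
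    and $c$. Using first the monotonicity and Lipschitz continuity of $\bar u$,
    and then the secant bound, we get
    \begin{equation*}
        \bar u\big(\phi(I\ell/K) - Y\ell'/K\big)
        \geq \bar u\big((I'-Y)\ell'/K\big) - MD
        \geq \alpha_u (I'-Y)\ell'/K - MD.
    \end{equation*}
    Lemma~\ref{l:match} now gives
    \begin{equation}\label{eq:bu}
        \EE\, \bar u\big(\phi(I\ell/K) - Y\ell'/K\big)
        \geq \alpha_u \frac{\ell'}{K}
        \big[ \chi(\phi(a)/\ell') - \chi(b/\ell') \big] - 2M^3\zeta.
    \end{equation}

    On $\{\xi \geq 1\}$ we have $I\ell/K \in [0,a]$, so
    $\bar g(I\ell/K) \geq \alpha_g I\ell/K$. On $\{\xi < 1\}$ this inequality
    fails by at most $2M^2$. Hence
    \begin{equation}\label{eq:bg}
        \EE\, \bar g(I\ell/K) = \chi(a/\ell)\, \bar g(\ell/K)
        \geq \alpha_g \frac{\ell}{K}\, \chi(a/\ell) - 2M^2\zeta.
    \end{equation}
    Concavity gives $\bar h(Y\ell'/K) \geq Y \bar h(\ell'/K)$. Repeating the
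    last argument with $b$ and $\ell'$, we find that
    \begin{equation}\label{eq:bh}
        \EE\, \bar h(Y\ell'/K) \geq \chi(b/\ell')\, \bar h(\ell'/K)
        \geq \alpha_h \frac{\ell'}{K}\, \chi(b/\ell') - 2M^2\zeta.
    \end{equation}

    Add \eqref{eq:bu}--\eqref{eq:bh} and average over $\ell$. Because $\pi_\nu$
    is a permutation, $\ell'$ also runs through all levels, so the result is at
    least
    \begin{equation*}
        \alpha_u \big[ S(\phi(a)) - S(b) \big]
        + \alpha_g S(a) + \alpha_h S(b) - 6M^3\zeta.
    \end{equation*}
    As $\phi(a) \leq M$, Lemma~\ref{l:avg} lets us replace each $S(t)$ by
    $\theta t$ at a total cost of $12M^2\zeta$. Finally,
    $\alpha_u c + \alpha_g a + \alpha_h b = R_\nu(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
    Let $x^*$ be an optimal feasible plan. Fix $\kappa$ and set
    $\Delta = \max\{0, \kappa(x^* - x)\}$. For each initial level $\ell_0$, we
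    apply Lemma~\ref{l:two}(a) with $p(\nu) = \chi(\Delta(\nu)/\ell(\nu))$. At
    node $\nu$ we use the random variables from Lemma~\ref{l:node}, with
    $a = \Delta(\nu^-)$, $b = \Delta(\nu)$ and $\ell = \ell(\nu^-)$. Their means
    are $p(\nu^-)$ and $p(\nu)$, as required.

    As $\ell_0$ runs through the levels, so does $\ell(\nu^-)$, for every $\nu$.
    The average of $G(x,\lambda)$ over $\ell_0$ is therefore at least
    \begin{equation*}
        \sum_\nu N^{-|\nu|}
        \big[ \theta R_\nu(\Delta(\nu^-),\Delta(\nu)) - 18M^3\zeta \big]
        = \theta \big[ J(x + \kappa\Delta) - J(x) \big] - 18M^3T\zeta.
    \end{equation*}
    For the two signs, $x + \kappa\Delta$ equals $x \vee x^*$ and
    $x \wedge x^*$. Increasing differences (Lemma~\ref{l:basic}) imply that
    $J(x \vee x^*) + J(x \wedge x^*) \geq J(x) + J^*$. Averaging over $\kappa$
    gives
    \begin{equation*}
        \bar G(x) \geq \frac{\theta}{2} \big[ J^* - J(x) \big] - 18M^3T\zeta,
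    \end{equation*}
    and the bound on $\theta$ in Lemma~\ref{l:avg} completes the proof.
\end{proof}

\section{Computation}\label{s:comp}

Theorem~\ref{t:gap} is useful only if two-point programs can be solved without
backward induction over all $T$ periods. In this section we show that they can,
and then assemble the algorithm.

\subsection{A Scalar Recursion}

Fix a feasible plan and widths of the form \eqref{eq:widths}. The maximizers in
\eqref{eq:two} depend on the future only through
$d(\nu) = C_\nu(1) - C_\nu(0)$. For $t \in \RR$, define
\begin{equation*}
    F_\nu(t) = \max_{q \in [0,1]} \{ \rho_\nu(1,q) + qt \}
        - \max_{q \in [0,1]} \{ \rho_\nu(0,q) + qt \}.
\end{equation*}
When $y$ is a function on the nodes, we write $F(y)$ for the function
$\nu \mapsto F_\nu(y(\nu))$, and similarly for other families of maps. Since
$V_\nu(1) - V_\nu(0) = F_\nu(d(\nu))$, we have
\begin{equation}\label{eq:d}
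    d = P[F(d)].
\end{equation}
Equations of this kind have unique solutions, obtained by working up from the
leaves.

\begin{lemma}\label{l:F}
    Each $F_\nu$ is increasing, $1$-Lipschitz, and bounded in absolute value by
    $B = 2M^3$.
\end{lemma}

\begin{proof}
    Both maxima are convex and $1$-Lipschitz in $t$. At almost every $t$ both
    are differentiable, and the derivatives are the unique maximizers $q_1$ and
    $q_0$. The widths have a common sign, so $\rho_\nu$ inherits increasing
    differences from $r_\nu$. Hence $q_0 \leq q_1$, and $0 \leq F_\nu' \leq 1$
    almost everywhere. The last claim holds because $r_\nu$ is $2M^2$-Lipschitz
    in its first argument and $|\lambda| \leq M$.
\end{proof}

The next lemma is the reason why errors do not accumulate with the horizon.

\begin{lemma}\label{l:lin}
    Let $e$, $k$ and $\psi$ be functions on the nodes with $0 \leq k \leq 1$ and
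    $e = P[\psi + (1-k)e]$. If $|\psi| \leq c_1 k + c_2$ for constants
    $c_1, c_2 \geq 0$, then $\|e\| \leq c_1 + Tc_2$.
\end{lemma}

\begin{proof}
    At leaves, $e = 0$. If $|e| \leq c_1 + jc_2$ at the children of $\nu$, then
    $|\psi + (1-k)e| \leq c_1 + (j+1)c_2$ there, so the same bound holds for
    $|e(\nu)|$. The claim follows by induction.
\end{proof}

\subsection{Smoothing and Newton Steps}

Let $X$ have density $e^{-|t|}/2$. For $\tau > 0$, set
\begin{equation*}
    F^\tau_\nu(t) = \EE\, F_\nu(t + \tau X)
    \quad \text{and} \quad
    k^\tau_\nu(t) = 1 - (F^\tau_\nu)'(t) = \EE \big[ 1 - F_\nu'(t + \tau X) \big].
\end{equation*}
The map $(t,\tau) \mapsto F^\tau_\nu(t)$ is continuously differentiable. The
function $k^\tau_\nu$ is the convolution of a $[0,1]$-valued function with a
density whose logarithm is $1/\tau$-Lipschitz. Consequently
$0 \leq k^\tau_\nu \leq 1$ and
\begin{equation}\label{eq:sc}
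    |k^\tau_\nu(t') - k^\tau_\nu(t)|
    \leq \big( e^{|t'-t|/\tau} - 1 \big)\, k^\tau_\nu(t).
\end{equation}
Let $d^\tau$ solve $d^\tau = P[F^\tau(d^\tau)]$ and let $d^0 = d$. Note that
$\|d^\tau\| \leq B$. Put $A = 1 + \log T$.

\begin{lemma}\label{l:path}
    For all $\tau, \tau' \geq 0$, we have
    $\|d^\tau - d^{\tau'}\| \leq A\, |\tau - \tau'|$.
\end{lemma}

\begin{proof}
    As $\EE X = 0$, we have
    $\partial_\tau F^\tau_\nu(t) = -\EE[X(1 - F_\nu'(t+\tau X))]$. Since
    $|X| \leq \log T + (|X| - \log T)^+$ and the last term has mean $1/T$,
    \begin{equation*}
        |\partial_\tau F^\tau_\nu(t)| \leq (\log T)\, k^\tau_\nu(t) + 1/T.
    \end{equation*}
    For $\tau > 0$, the derivative $e = \partial_\tau d^\tau$ satisfies
    \begin{equation*}
        e = P\big[ (\partial_\tau F^\tau)(d^\tau) + (1 - k^\tau(d^\tau))\, e \big].
    \end{equation*}
    Lemma~\ref{l:lin} gives $\|e\| \leq A$. Finally, $d^\tau \to d$ as
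    $\tau \to 0$, because $|F^\tau_\nu - F_\nu| \leq \tau$.
\end{proof}

Given a function $y$ on the nodes, the \emph{Newton step} $\mathcal N_\tau y$ is
the solution $\tilde y$ of the linear equation
\begin{equation}\label{eq:newton}
    \tilde y = P\big[ F^\tau(y) + (1 - k^\tau(y))(\tilde y - y) \big].
\end{equation}

\begin{lemma}\label{l:newton}
    If $\|y - d^\tau\| \leq \tau/2$, then
    $\|\mathcal N_\tau y - d^\tau\| \leq 3\tau/20$.
\end{lemma}

\begin{proof}
    Let $k = k^\tau(y)$ and $e = d^\tau - \mathcal N_\tau y$. Then
    $e = P[\psi + (1-k)e]$, where
    \begin{equation*}
        \psi = F^\tau(d^\tau) - F^\tau(y) - (1-k)(d^\tau - y).
    \end{equation*}
    By \eqref{eq:sc},
    \begin{equation*}
        |\psi| \leq k \int_0^{\tau/2} \big( \exp(t/\tau) - 1 \big)\, dt
        = k\tau \big( \exp(1/2) - 3/2 \big) \leq 3k\tau/20.
    \end{equation*}
    Now apply Lemma~\ref{l:lin} with $c_2 = 0$.
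\end{proof}

Let $\tau_j = 2B(1 - 1/(5A))^j$ and let $j^*$ be the first $j$ with
$\tau_j \leq \zeta/(2A)$. Then
\begin{equation}\label{eq:jstar}
    j^* \leq 1 + 5A \log(4AB/\zeta).
\end{equation}

\begin{proposition}\label{p:scalar}
    Let $y_0 = 0$. For $j < j^*$, let $y_{j+1}$ be the projection onto $[-B,B]$
    of any function that is within $\zeta/(40A)$ of $\mathcal N_{\tau_j} y_j$ at
    every node. Then $\|y_{j^*} - d\| \leq \zeta$.
\end{proposition}

\begin{proof}
    We claim that $\|y_j - d^{\tau_j}\| \leq \tau_j/2$ for $j \leq j^*$. This
    holds at $j = 0$ because $\|d^{\tau_0}\| \leq B$. Suppose it holds at some
    $j < j^*$. Since $\zeta/(40A) \leq \tau_j/20$, Lemma~\ref{l:newton} gives
    $\|y_{j+1} - d^{\tau_j}\| \leq \tau_j/5$. Lemma~\ref{l:path} gives
    $\|d^{\tau_j} - d^{\tau_{j+1}}\| \leq \tau_j/5$. As
    $\tau_{j+1} \geq 4\tau_j/5$, the claim holds at $j+1$. One more use of
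    Lemma~\ref{l:path} yields
    $\|y_{j^*} - d\| \leq (1/2 + A)\tau_{j^*} \leq \zeta$.
\end{proof}

A Newton step is an ordinary conditional expectation. To see this, write
$k = k^\tau(y)$ and unroll \eqref{eq:newton}. The value
$(\mathcal N_\tau y)(\nu)$ is then the average, over all paths
$\mu_1, \mu_2, \ldots$ that start at a child of $\nu$ and descend to a leaf, of
\begin{equation}\label{eq:path}
    \sum_{j \geq 1} \Big( \prod_{i<j} (1 - k(\mu_i)) \Big)
    \Big[ F^\tau_{\mu_j}(y(\mu_j)) - (1 - k(\mu_j))\, y(\mu_j) \Big].
\end{equation}
If $\|y\| \leq B$, then this sum is at most $2BT$ in absolute value, so its
average can be estimated by Monte Carlo.

\subsection{Proof of the Main Theorem}\label{ss:proof}

We describe the algorithm as though it updated the whole tree, bound its error,
and then explain how to compute only the entries that are needed.

\begin{proof}[Proof of Theorem~\ref{t:main}]
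    Denote the given state by $(s_0,z_0)$, set $\delta = \epsilon/(3H)$, and
    take $T$ and $N$ from Lemma~\ref{l:tree}. Then $M$, $T$ and $N$ are
    polynomial in $n$. Write $L = 30\log^2(M/\zeta)$ and choose
    $\zeta = n^{-c}$, where the absolute constant $c$ is large enough that
    $\zeta \leq 1/10$ and
    \begin{equation}\label{eq:zeta}
        24\, L M^3 T \zeta \leq \delta.
    \end{equation}

    \emph{The iteration.} Start from the plan $x = 0$ and perform
    $\lceil LK \rceil$ rounds, each with fresh randomness. A round consists of
    three steps.
    \begin{enumerate}
        \item Draw $(\kappa,\ell_0)$ uniformly and form the widths
            \eqref{eq:widths}.
        \item Compute $y_1, \ldots, y_{j^*}$ as in Proposition~\ref{p:scalar}.
            For each Newton step, draw a new list of independent uniform
            elements of $\{1,\ldots,N\}^T$. Each element, read as a sequence of
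            child indices, determines a descending path from any node. At every
            node, estimate the step by averaging \eqref{eq:path} over these
            paths.
        \item Choose $q_\nu(i) \in [0,1]$ to maximize
            $\rho_\nu(i,q) + q\, y_{j^*}(\nu)$ to within $\zeta$. Compute $p$
            from \eqref{eq:p}, and replace $x$ by the projection of
            $x + p\lambda$ onto $[0,1]$.
    \end{enumerate}

    The numerical work at a node is elementary. The maxima in step (c) and in
    $F_\nu$ can be approximated by grid search. In addition,
    \begin{equation*}
        (F^\tau_\nu)'(t)
        = \tau^{-1}\, \EE\big[ \operatorname{sign}(X)\, F_\nu(t + \tau X) \big].
    \end{equation*}
    Since $F_\nu$ is bounded and Lipschitz, and $\tau$ and $1/\tau$ are
    polynomial in $n$, truncated Riemann sums give $F^\tau_\nu$ and
    $k^\tau_\nu$ to any inverse polynomial accuracy at polynomial cost. Keeping
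    the computed values of $k$ in $[0,1]$, we can thus evaluate \eqref{eq:path}
    to within $\zeta/(80A)$ at polynomial cost, given $x$, $\lambda$ and $y$ at
    $\nu$ and along the path.

    The tree has at most $N^T$ nodes, and each list is independent of the
    function to which it is applied. By Hoeffding's inequality and a union
    bound, lists of length
    \begin{equation*}
        O\Big( (ABT/\zeta)^2 \big( T\log N + \log(j^*/\zeta) \big) \Big)
    \end{equation*}
    ensure that, with conditional probability at least $1-\zeta$, all sampling
    errors in a round are at most $\zeta/(80A)$. This length is polynomial in
    $n$. We call such a round \emph{successful}.

    \emph{The error.} Let $x$ and $x'$ be the plans before and after a round. In
    a successful round, Proposition~\ref{p:scalar} gives
    $\|y_{j^*} - d\| \leq \zeta$, so the $q_\nu(i)$ attain the maxima in
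    \eqref{eq:two} to within $2\zeta$. Lemmas~\ref{l:two}(b) and \ref{l:basic}
    then give
    \begin{equation*}
        J(x') \geq J(x) + G(x,\lambda) - 2T\zeta.
    \end{equation*}
    The same lemmas, applied to exact maximizers, show that
    $J(x) + G(x,\lambda) \leq J^* \leq MT$. Hence, in any round,
    $J(x') \geq -MT \geq J(x) + G(x,\lambda) - 2MT$. Conditioning on the tree
    and on earlier rounds, and using Theorem~\ref{t:gap}, we obtain
    \begin{align*}
        \EE\,[J^* - J(x')]
        &\leq J^* - J(x) - \bar G(x) + 4MT\zeta \\
        &\leq (1 - 1/L)\,[J^* - J(x)] + 22M^3T\zeta.
    \end{align*}
    The initial gap is at most $2MT$ and $e^{-K} = \zeta$. By \eqref{eq:zeta},
    the final plan $\hat x$ therefore satisfies
    \begin{equation}\label{eq:final}
        \EE\,[J^* - J(\hat x)] \leq 2MT\zeta + 22LM^3T\zeta \leq \delta.
    \end{equation}

    The algorithm returns $\hat s = \hat x(o)$. For $\hat v$ it returns the
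    average total reward of $\hat x$ over $\lceil (MT/\delta)^2 \rceil$
    independent uniform paths from the root, so that
    $\EE|\hat v - J(\hat x)| \leq \delta$. Since $J^* = \max \hat W$,
    Lemma~\ref{l:tree} gives $\EE|J^* - v^*(s_0,z_0)| \leq \delta$. Together
    with \eqref{eq:final}, this proves (a). Since
    $\hat W(\hat s) \geq J(\hat x)$, the same estimates give
    \begin{equation*}
        \EE\, W(s_0,\hat s,z_0) \geq \EE\, J(\hat x) - \delta
        \geq v^*(s_0,z_0) - 3\delta,
    \end{equation*}
    which is (b). Every operation of the algorithm is measurable, so it defines
    a stationary randomized policy, and (c) follows from
    Proposition~\ref{p:facts}(c).

    \emph{The cost.} Each round produces $j^* + 2$ functions on the nodes,
    namely $\lambda$, the iterates $y_1,\ldots,y_{j^*}$, and the new plan. Call
    these functions \emph{layers}, and order them by time of creation. There are
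    $O(\log^3 n)$ rounds and, by \eqref{eq:jstar}, $j^* = O(\log^2 n)$. So there
    are $O(\log^5 n)$ layers in total.

    The value of a layer at one node can be computed at polynomial cost from
    polynomially many values of earlier layers. In steps (a) and (c), these
    values lie on the path from the root to the node. In step (b), they lie at
    the node and on the sampled descending paths. We draw all signs, initial
    levels and lists at the outset, and evaluate layers recursively on demand.
    Each $z_\nu$ is drawn when it is first needed, after its ancestors, and is
    then stored. The output has the same distribution as if the whole tree had
    been drawn and updated. The recursion has depth $O(\log^5 n)$ and polynomial
    branching, so its cost is $\exp(O(\log^6 n))$.
\end{proof}

\section{Applications}\label{s:app}

We give two applications. The first returns to \eqref{eq:wealth} and handles the
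budget constraint and unbounded marginal utility. The second is a problem with
linear payoffs and discrete decisions.

\subsection{Optimal Savings}

An agent with wealth $w_t$ consumes $c_t \in (0,w_t]$ and maximizes
$\EE \sum_t \beta^t u(c_t)$, subject to
\begin{equation*}
    w_{t+1} = f(w_t - c_t,\, z_{t+1}).
\end{equation*}
Fix $\Lambda \geq 1$ and $\gamma \geq 0$. We assume that $f$ is measurable and
that each $f(\cdot,z)$ is an increasing concave map from $[0,1]$ to
$[1/\Lambda,1]$. We also assume that $u$ is increasing and concave on $(0,1]$,
with $|u(c)| \leq \Lambda c^{-\gamma}$.

These conditions admit logarithmic and CRRA utility. They admit
$f(s,z) = \min\{\eta(z)s + y(z),\, 1\}$ whenever $\eta \geq 0$ and
$y \geq 1/\Lambda$. This is \eqref{eq:wealth} with a floor on income and a cap
on wealth, in units that make the cap equal to one. Returns need not be bounded.
Replacing $\eta(z)s$ by a nonnegative increasing concave production function
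gives a one-sector stochastic growth model.

\begin{proposition}\label{p:savings}
    Under these assumptions, let $\epsilon \in (0,1)$ and
    $n = 3\Lambda H/\epsilon$. At any state in $[1/\Lambda,1] \times \Zsf$, we
    can compute an estimate of the value with expected absolute error at most
    $\epsilon$, and a feasible consumption level, at cost
    $\exp(C_\gamma \log^6 n)$. Here $C_\gamma$ depends only on $\gamma$. The
    resulting stationary randomized policy is $\epsilon$-optimal from every such
    state.
\end{proposition}

\begin{proof}
    In this proof, polynomial bounds may depend on $\gamma$. Put
    $\Omega = 1 + u(1) - u(1/(2\Lambda))$ and
    $b = \epsilon/(4\Lambda H\Omega)$, so that $b \leq 1/(4\Lambda)$.

    We first restrict both consumption and savings to be at least $b$. Take any
    feasible savings process and mix it, with weight $2\Lambda b$, with the
    process that always saves $1/(2\Lambda)$. The latter always consumes at
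    least $1/(2\Lambda)$. By concavity of $f$, consumption under the mixture is
    at least the mixture of the two consumption levels. Hence the restriction
    holds and, by concavity of $u$, the loss is at most
    $2\Lambda b H\Omega = \epsilon/2$.

    Next we express the restricted problem as a savings program in which $s$ is
    savings minus $b$. Let $\tilde f(s,z) = f(\min\{s+b,1\},z) - b$ for
    $s \geq 0$, extended with slope $1/b$ for $s < 0$. By concavity, the slopes
    of $f$ on $[b,1]$ are at most $1/b$, so $\tilde f$ is increasing, concave
    and $1/b$-Lipschitz. Let $\tilde u(c) = u(\min\{c,1\})$ for $c \geq b$,
    extended with slope
    \begin{equation*}
        \Lambda' = \max\big\{ 2[u(b) - u(b/2)]/b,\; 4\Lambda H\Omega/b \big\}
    \end{equation*}
    for $c < b$. The first term makes $\tilde u$ concave. With $g = h = 0$,
    these functions define a savings program whose constant is polynomial in
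    $n$. To start it from wealth $w$, adjoin to $\Zsf$ a copy of the initial
    exogenous state on which $\tilde f$ is the constant $w - b$.

    Let $\tilde v(w,z)$ be the resulting value. It is increasing and concave in
    $w$, and it is at most $Hu(1)$. Always choosing $s' = 0$ shows that
    $\tilde v(3/(4\Lambda),z) \geq Hu(1/(2\Lambda))$. The slopes of $\tilde v$
    on $w \geq 1/\Lambda$ are therefore at most $4\Lambda H\Omega$, and the
    continuation value has slope at most $4\Lambda H\Omega/b \leq \Lambda'$ in
    $s'$. Consumption is $w - b - s'$. It follows that, for
    $w \in [1/\Lambda,1]$, replacing an action $s'$ by $\min\{s', w - 2b\}$
    does not lower its value. The modified action satisfies the restriction, so
    $\tilde v$ is the value function of the restricted problem on this range.

    Now apply Theorem~\ref{t:main} with accuracy $\epsilon/2$, and modify
    $\hat s$ in this way. Part (b) of the theorem remains true for the modified
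    action, and Proposition~\ref{p:facts}(c) gives the claim about the policy.
\end{proof}

This guarantee also holds at wealth levels that cannot be reached from a given
starting point, because the decision at each state is computed from that state.

\subsection{Multiple Stopping}

An agent holds $k \leq T$ rights and may exercise at most one in each of the
periods $0,\ldots,T-1$. Exercising in period $t$ pays $y(z_t) \in [0,1]$, and
there is no discounting. \citet{ccg} obtain an optimality gap of $\alpha T$ at a
cost exponential in a power of $1/\alpha$. For a gap of constant size, that
bound is exponential in a power of $T$.

\begin{proposition}\label{p:multi}
    For every $k \leq T$ and $\epsilon \in (0,1)$, the value of the multiple
    stopping problem can be estimated with expected absolute error at most
    $\epsilon$, at cost $\exp(O(\log^6(3T/\epsilon)))$.
\end{proposition}

\begin{proof}
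    Let the stock of rights be a real number $j \in [0,k]$, and let a move from
    $j$ to $j'$ pay $U(j-j',z)$, where
    $U(c,z) = \min\{c,\, y(z)c,\, y(z)\}$. Suppose that the continuation value
    is concave and piecewise linear, with integer breakpoints and slopes in
    $[0,1]$. Then some maximizer has $0 \leq j - j' \leq 1$ and, when $j$ is an
    integer, some maximizer has $j - j' \in \{0,1\}$. The slopes of the current
    value are obtained by inserting $y(z)$ into the ordered list of continuation
    slopes and dropping the smallest. So the current value has the same form,
    and taking expectations preserves it. By backward induction, the relaxed
    problem has the same value as the original one.

    Set $s = j/k$, $f(s,z) = s$, $g = h = 0$ and $\beta = 1 - 1/(2T)$. Include
    the date $t$ in the exogenous state, and let $u(c,z) = \beta^{-t} U(kc,z)$
    for $t < T$ and $u = 0$ afterwards. Since $\beta^{-t} \leq 2$ for $t < T$,
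    this is a savings program with $\Lambda = H = 2T$. The claim follows from
    Theorem~\ref{t:main}(a).
\end{proof}

\section{Extensions and Future Work}\label{s:ext}

We have not tried to minimize the exponent $6$, and we do not know whether
savings programs can be solved at polynomial cost. Nor does our proof cover
every concave program with one controlled state. Lemma~\ref{l:node} uses the
form \eqref{eq:r}, and a general jointly concave reward $r(s,s',z)$ appears to
require a richer family of perturbations. Programs with several assets and
programs with recursive preferences are also beyond the present argument.

On the practical side, Theorem~\ref{t:gap} does not depend on how the two-point
programs are solved. They could be handled by regression or by neural networks,
and upper bounds on their gains would certify the quality of a plan obtained by
any other method. Whether this leads to a competitive algorithm remains to be
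seen.

\end{document}
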